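# Almost greedy bases in direct sums of Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Z$ be a real Banach space which has an almost greedy Schauder basis and is not isomorphic to $c_0$. We prove that $X\oplus Z$ has an almost greedy basis, with an equivalent fundamental function, for every Banach space $X$ with a basis. Dilworth, Kalton and Kutzarova obtained this when $Z$ has a symmetric basis and finite cotype; here no symmetry, unconditionality or cotype is assumed. The analogous result holds for quasi-greedy bases, provided that the norms of the sums of $n$ distinct basis vectors of $Z$ tend uniformly to infinity. We exhibit a twisted Hilbert space $Z$ to which the theorem applies, although none of its infinite-dimensional complemented subspaces has an unconditional basis. We also construct a space which has a quasi-greedy basis with the above growth property but has no almost greedy basis.

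## 1. Introduction

Let $(e_j)$ be a semi-normalized basis of a Banach space, with biorthogonal functionals $(e_j^*)$. The Thresholding Greedy Algorithm of Konyagin and Temlyakov [14] approximates a vector $x$ by the sum $G_n(x)$ of the $n$ terms of its expansion whose coefficients are largest in modulus. The basis is *quasi-greedy* if $\|G_n(x)\|\le C\|x\|$ for all $x$ and $n$. It is *almost greedy* if

$$\|x-G_n(x)\|\le C\inf_{|A|=n}\Big\|x-\sum_{j\in A}e_j^*(x)e_j\Big\|.\tag{1.1}$$

By [7], (1.1) holds precisely when the basis is quasi-greedy and *democratic*. The latter means that $\|\sum_{j\in A}e_j\|$ is uniformly equivalent to the value at $n=|A|$ of the *fundamental function* $\sup_{|B|\le n}\|\sum_{j\in B}e_j\|$.

Building on work of Wojtaszczyk [16], Dilworth, Kalton and Kutzarova [6, Theorem 7.4] showed that a space $X$ with a basis has an almost greedy basis whenever it contains a complemented subspace $S$ with a symmetric basis and finite cotype. Since $S$ is isomorphic to its square, this amounts to saying that $X\oplus S$ has an almost greedy basis for every $X$ with a basis.

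Their method remains the main source of such bases (see the survey [4]). It was extended in [3] to subsymmetric $S$ whose fundamental function has the lower regularity property, in [1] to quasi-Banach $X$, and in [2] to certain nonlocally convex $S$. All these versions use an unconditional basis of $S$ and a bounded projection onto the span of an infinite block sequence.

We show that the summand needs nothing beyond an almost greedy basis. Our main result (Theorem 4.4) is the following.

> *If $Z$ has an almost greedy basis and is not isomorphic to $c_0$, then $X\oplus Z$ has an almost greedy basis, with an equivalent fundamental function, for every Banach space $X$ with a basis.*

The exception is necessary, because $C[0,1]\oplus c_0$ has no quasi-greedy basis [6, Corollary 8.6]. We also prove that $X\oplus Z$ has a quasi-greedy basis whenever $X$ has a basis and $Z$ has a quasi-greedy basis $(z_j)$ with

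$$\lim_{n\to\infty}\ \inf_{|A|=n}\Big\|\sum_{j\in A}z_j\Big\|=\infty.\tag{1.2}$$

In [6, Theorem 7.2] this is obtained for unconditional bases satisfying (1.2) and two further conditions.

In Section 3 we show that a space with such a basis contains uniformly complemented copies of $\ell_p^k$, for some $p\in\{1,2,\infty\}$, whose unit vectors have arbitrarily small coefficients. This is an analogue of a theorem of Tzafriri [15] on unconditional bases.

Section 4 contains the construction. From [6] we take the idea of exchanging a flat vector for a basis vector of $X$, and the splitting of a thresholding sum into three ranges. To do without an infinite block projection, we pass each copy of $\ell_p^k$ on to the next block, in the spirit of the finite-dimensional decomposition arguments of Johnson, Rosenthal and Zippin [10].

Section 5 gives superreflexive spaces which are covered by our theorem but have no infinite-dimensional summand with an unconditional basis. Section 6 contains a nonexistence result: a quasi-greedy basis satisfying (1.2) does not guarantee an almost greedy one.

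All spaces are real, and all bases are infinite Schauder bases. We write $X\sim Y$ for isomorphic spaces, $u^*\otimes u$ for the operator $x\mapsto u^*(x)u$, and $A<B$ if $\max A<\min B$. For a scalar sequence $x$, the nonincreasing rearrangement of $|x|$ is $(x_r^*)$. The symbol $\lesssim$ denotes an inequality up to a constant factor.

## 2. Preliminaries

Let $(z_j)$ be a semi-normalized basis of $Z$. We put $z(j)=z_j^*(z)$, $\|z\|_\infty=\sup|z(j)|$ and $\|z\|_1=\sum|z(j)|$. The coordinate projections and the thresholding operators are

$$P_Az=\sum_{j\in A}z(j)z_j,\qquad \mathcal G_az=\sum_{|z(j)|\ge a}z(j)z_j\quad(a>0).$$

The basis is quasi-greedy if and only if $\|\mathcal G_az\|\le K_0\|z\|$ for some $K_0$ and all $a$ and $z$ [6, Section 4].

**Lemma 2.1.** *If $(z_j)$ is quasi-greedy, there is $K\ge1$ such that for all $z\in Z$ and $a>0$:*

(i) *$\|\sum_{j\in A}c_jz_j\|\le K\|z\|$ whenever $|c_j|\le a\le|z(j)|$ for all $j\in A$.*

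(ii) *$\|P_Az\|\le K\|z\|$ whenever $\{j:|z(j)|\ge2a\}\subset A\subset\{j:|z(j)|\ge a/2\}$.*

*Proof.* Let $B=\{j:|z(j)|\ge a\}$ and $u=\sum_{j\in B}(\operatorname{sgn}z(j))z_j$. The estimates of Wojtaszczyk, in the form of [6, Lemmas 2.1 and 2.2], give

$$a\|u\|\le2K_0\|z\|,\qquad \Big\|\sum_{j\in B}c_jz_j\Big\|\le4K_0^2\max|c_j|\,\|u\|.$$

So (i) holds with constant $8K_0^3$. In (ii), the vector $P_Az-\mathcal G_{2a}z$ has coefficients at most $2a$ in modulus, and is supported where $|z(j)|\ge a/2$. Hence $K=33K_0^3$ will do. ∎

Define the nonincreasing function

$$\nu(a)=\sup_{\|z\|\le1}|\{j:|z(j)|\ge a\}|\qquad(a>0).$$

By Lemma 2.1(i), $\nu$ is finite for a quasi-greedy basis satisfying (1.2).

**Lemma 2.2.** *A quasi-greedy basis of $Z$ satisfies (1.2) if $Z$ has finite cotype. The same is true if the basis is democratic and $Z\not\sim c_0$.*

*Proof.* Lemma 2.1(i) gives $\|\sum_Ac_jz_j\|\le K\max|c_j|\,\|\sum_Az_j\|$. Thus cotype $q$ implies $|A|^{1/q}\lesssim\|\sum_Az_j\|$. If the basis is democratic and (1.2) fails, then the sums $\sum_Az_j$ are uniformly bounded. The same inequality then shows that $(z_j)$ is equivalent to the unit vector basis of $c_0$. ∎

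## 3. Flat copies of $\ell_p^k$

In this section and the next, $(z_j)$ is a quasi-greedy basis of $Z$ satisfying (1.2). After renorming, it is normalized and bimonotone, so $\|z\|_\infty\le\|z\|\le\|z\|_1$. For finite nonempty $A$ let

$$\Phi(A)=\max_{|c_j|\le1}\Big\|\sum_{j\in A}c_jz_j\Big\|,\qquad \Psi(A)=\max_{|c_j|\le1}\Big\|\sum_{j\in A}c_jz_j^*\Big\|=\sup_{\|z\|\le1}\sum_{j\in A}|z(j)|.$$

Both quantities lie in $[1,|A|]$. Ramsey's theorem and diagonalization give an infinite $J\subset\mathbb N$ such that, for each $m$, the limits

$$\varphi(m)=\lim\Phi(A),\qquad\psi(m)=\lim\Psi(A)\qquad(A\subset J,\ |A|=m,\ \min A\to\infty)$$

exist. The functions $\varphi$ and $\psi$ are nondecreasing and subadditive, and $\varphi$ is unbounded by (1.2).

Call a finite set $A\subset J$ *stable* if every nonempty $B\subset A$ satisfies

$$\tfrac12\varphi(|B|)\le\Phi(B)\le2\varphi(|B|),\qquad\tfrac12\psi(|B|)\le\Psi(B)\le2\psi(|B|).$$

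There is a nondecreasing function $n(N)$ such that $A\subset J$ is stable whenever $|A|\le N$ and $\min A\ge n(N)$.

A nondecreasing function $\theta$ has the *lower regularity property* (LRP) if, for some integer $s\ge2$, we have $\theta(sm)\ge2\theta(m)$ for all $m$. If $\theta$ is unbounded and fails the LRP, then for every $k$ there are arbitrarily large $m$ with $\theta(km)\le2\theta(m)$. Indeed, every $s\ge k$ admits an $m$ with $\theta(sm)<2\theta(m)$, and each $m$ can serve only finitely many $s$.

**Lemma 3.1.** *If $\psi$ has the LRP, then $\varphi(m)\psi(m)\lesssim m$. In particular, $\varphi(m)/m\to0$.*

*Proof.* Let $s$ be as in the LRP. Let $A\subset J$ with $|A|=sm$, and let $\|z\|\le1$. Let $B$ consist of $m$ indices in $A$ at which $|z(j)|$ is largest. By Lemma 2.1(i), $|z(j)|\le K/\Phi(B)$ on $A\setminus B$. Hence

$$\sum_{j\in A}|z(j)|\le\Psi(B)+Ksm/\Phi(B).$$

Taking the supremum over $z$ and letting $\min A\to\infty$, we get

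$$2\psi(m)\le\psi(sm)\le\psi(m)+Ksm/\varphi(m).\qquad∎$$

A *$(p,k,C)$-pair* consists of operators $\alpha:\ell_p^k\to Z$ and $\beta:Z\to\ell_p^k$, of norm at most $C$, with $\beta\alpha=I$. It is *supported by* $\sigma$ if $\alpha=P_\sigma\alpha$ and $\beta=\beta P_\sigma$.

**Proposition 3.2.** *There are $p\in\{1,2,\infty\}$ and $C$ with the following property. For all $k,n\in\mathbb N$ and $\delta>0$ there is a $(p,k,C)$-pair, supported by a finite interval $\sigma\subset[n,\infty)$, such that $\|\alpha c\|_\infty\le\delta\|c\|$ for all $c$, and:*

(a) *if $\psi$ is unbounded, then $\|\beta z_j\|\le\delta$ for all $j$;*

(b) *if $\psi$ is bounded, then $\|\beta z\|\le\sum_{j\in J\cap\sigma}|z(j)|$ for all $z$.*

*Proof.* We distinguish four cases. In the first three we choose a large $m$, and then sets $A_1<\dots<A_k$ of size $m$ whose union $A\subset[n,\infty)$ is stable. Let $I_i$ be the smallest interval containing $A_i$. We shall find vectors $v_i$ and functionals $v_i^*$, both supported by $I_i$, with $v_i^*(v_i)=1$. We then put

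$$\alpha c=\sum_{i=1}^kc_iv_i,\qquad\beta z=(v_i^*(z))_{i=1}^k.$$

*Case 1: $\psi$ is bounded.* Take $p=1$, $m\ge1/\delta$, $v_i=m^{-1}\sum_{A_i}z_j$ and $v_i^*=\sum_{A_i}z_j^*$. Then $\|\alpha\|\le1$ and $\|\beta\|\le\Psi(A)\le2\sup\psi$. The remaining assertions are clear.

*Case 2: $\psi$ is unbounded and fails the LRP.* Take $p=1$. Choose $m$ with

$$\psi(km)\le2\psi(m),\qquad \psi(m)\ge\max(4\nu(\delta/4),1/\delta).$$

By bimonotonicity there is a unit vector $u_i$, supported by $I_i$, with $\sum_{A_i}|u_i(j)|=\Psi(A_i)$. The vector $u_i'=u_i-\mathcal G_{\delta/4}u_i$ has norm at most $1+K$, and

$$\sum_{j\in A_i}|u_i'(j)|\ge\psi(m)/2-\nu(\delta/4)\ge\psi(m)/4.$$

Put $v_i^*=\psi(m)^{-1}\sum_{A_i}(\operatorname{sgn}u_i'(j))z_j^*$ and $v_i=u_i'/v_i^*(u_i')$. Then $\|\alpha\|\le4(1+K)$ and $\|v_i\|_\infty\le\delta$. Also $\|\beta\|\le\Psi(A)/\psi(m)\le4$ and $\|\beta z_j\|\le1/\psi(m)\le\delta$.

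*Case 3: $\psi$ has the LRP and $\varphi$ fails it.* Take $p=\infty$, and choose a large $m$ with $\varphi(km)\le2\varphi(m)$. Put $v_i=\varphi(m)^{-1}\sum_{A_i}z_j$. Then $\|v_i\|\le2$, $\|\alpha\|\le4$ and $\|v_i\|_\infty=1/\varphi(m)$.

Let $\rho=m/(4\varphi(m))$ and suppose that $\|u\|_1\le\rho$. Fewer than $m/2$ coefficients of $u$ exceed $1/(2\varphi(m))$ in modulus. So $|(v_i-u)(j)|\ge1/(2\varphi(m))$ on a set $B\subset A_i$ of size $\lceil m/2\rceil$. Since $\Phi(B)\ge\varphi(m)/4$, Lemma 2.1(i) gives $\|v_i-u\|\ge1/(8K)$.

By the Hahn–Banach theorem there is a norm-one functional $f_i$ with $f_i(v_i-u)\ge1/(8K)$ for all such $u$. Taking $u=0$ and $u=\pm\rho z_j$, we get $f_i(v_i)\ge1/(8K)$ and $|f_i(z_j)|\le2/\rho$. Put $v_i^*=f_iP_{I_i}/f_i(v_i)$. Then

$$\|\beta\|\le8K,\qquad\|\beta z_j\|\le64K\varphi(m)/m.$$

By Lemma 3.1, all the requirements hold if $m$ is large enough.

*Case 4: $\varphi$ and $\psi$ both have the LRP.* Take $p=2$. Iterating the LRP gives $\varepsilon>0$ such that $\theta(l)\le2(l/m)^\varepsilon\theta(m)$ for $l\le m$ and $\theta=\varphi,\psi$.

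Let $A\subset[n,\infty)$ be stable, of size $m=2^d$ with $d\ge k$. Identify $A$ with $\{-1,1\}^d$, and let $r_1,\dots,r_k$ be the first $k$ coordinate functions. Write $h_c=\sum c_ir_i$, and put

$$\alpha c=\frac1{\varphi(m)}\sum_{j\in A}h_c(j)z_j,\qquad\beta z=\Big(\frac{\varphi(m)}m\sum_{j\in A}r_i(j)z(j)\Big)_{i=1}^k.$$

Orthogonality gives $\beta\alpha=I$. If $\|c\|=1$, then $|\{j:|h_c(j)|>t\}|\le2me^{-t^2/2}$ by Hoeffding's inequality. Therefore

$$\Big\|\sum_{j\in A}h_c(j)z_j\Big\|\le\int_0^\infty\Big\|\sum_{|h_c(j)|>t}(\operatorname{sgn}h_c(j))z_j\Big\|\,dt\le C_0\varphi(m),$$

where $C_0=4\int_0^\infty(2e^{-t^2/2})^\varepsilon\,dt$. In the same way, $\|\sum_Ah_c(j)z_j^*\|\le C_0\psi(m)$.

Thus $\|\alpha\|\le C_0$ and $\|\beta\|\le C_0\varphi(m)\psi(m)/m$, which is bounded by Lemma 3.1. Finally,

$$\|\alpha c\|_\infty\le\sqrt k\,\|c\|/\varphi(m),\qquad \|\beta z_j\|\le\sqrt k\,\varphi(m)/m,$$

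so it suffices to take $d$ large. ∎

**Corollary 3.3.** *There are $p$, $C\ge1$, integers $1=m_1<m_2<\cdots$, and $(p,k,C)$-pairs $(\alpha_k,\beta_k)$ supported by $\sigma_k=[m_k,m_{k+1})$, such that, with $N_k=\nu(1/(2m_k))$,*

$$\|\alpha_kc\|_\infty\le\frac{\|c\|}{4Cm_kN_k},\tag{3.3}$$

$$\sum_{l\ge k}\|\beta_lw\|\le C\|w\|\quad\text{whenever }|\operatorname{supp}w|\le N_k.\tag{3.4}$$

*Proof.* Take $p$ and $C\ge1$ from Proposition 3.2, with $C\ge2\sup\psi$ if $\psi$ is bounded. Given $m_k$, apply that proposition with $n=\max(m_k,n(N_k))$ and $\delta=2^{-k}/(4Cm_kN_k)$. Choose $m_{k+1}$ beyond the resulting interval. Then (3.3) holds, and $(N_k)$ is nondecreasing.

Let $|\operatorname{supp}w|\le N_k$. If $\psi$ is unbounded, (a) gives $\|\beta_lw\|\le2^{-l}\|w\|_\infty$ for $l\ge k$. If $\psi$ is bounded, (b) bounds the left side of (3.4) by $\sum_{j\in B}|w(j)|$, where $B=J\cap[n(N_k),\infty)\cap\operatorname{supp}w$. This set is stable, so the sum is at most $2\sup\psi\cdot\|w\|$. ∎

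## 4. Existence of quasi-greedy and almost greedy bases

Let $X$ have a basis $(b_k)$, which we may take to be normalized and bimonotone. Give $Y=X\oplus Z$ the norm $\|x+z\|=\|x\|+\|z\|$. We keep the notation of Corollary 3.3, and extend operators on either summand by zero on the other. Set $\alpha_0=\beta_0=0$.

Write the elements of $\ell_p^k$ as $(c,t)$, with $c\in\ell_p^{k-1}$ and $t\in\mathbb R$. Define $\gamma_k:\ell_p^k\to Y$ and $\eta_k:Y\to\ell_p^k$ by

$$\gamma_k(c,t)=\alpha_{k-1}c+tb_k,\qquad\eta_k(x+z)=(\beta_{k-1}z,\,b_k^*(x)).$$

Then $\|\gamma_k\|\le2C$ and $\|\eta_k\|\le C$. Put

$$Q_k=P_{\sigma_k}-\alpha_k\beta_k,\qquad T_k=Q_k+\gamma_k\beta_k,\qquad L_k=Q_k+\alpha_k\eta_k.$$

Thus $T_k$ exchanges the copy of $\ell_p^k$ in the $k$th block for the span of $b_k$ and the preceding copy. Both $T_k$ and $L_k$ have norm at most $D=4C^2$. Define

$$e_j=T_kz_j,\qquad e_j^*=z_j^*L_k\qquad(j\in\sigma_k).$$

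**Proposition 4.1.** *The sequence $(e_j)$ is a semi-normalized basis of $Y$, with biorthogonal functionals $(e_j^*)$.*

*Proof.* The $Q_k$ are mutually annihilating projections, and $Q_l\alpha_k=0$ and $\beta_lQ_k=0$ for all $k,l$. Hence also $Q_l\gamma_k=0$ and $\eta_lQ_k=0$. Moreover $\eta_k\gamma_k=I$, and $\eta_l\gamma_k=0$ for $l\ne k$.

It follows that $L_kT_k=P_{\sigma_k}$ and $L_lT_k=0$ for $l\ne k$. So the system is biorthogonal, and $1/D\le\|e_j\|\le D$. Next,

$$\sum_{j\in\sigma_k}e_j^*\otimes e_j=T_kL_k=Q_k+\gamma_k\eta_k=P_{\sigma_k}-\alpha_k\beta_k+\alpha_{k-1}\beta_{k-1}+b_k^*\otimes b_k.$$

The sum over $k$ telescopes:

$$R_n:=\sum_{k\le n}T_kL_k=\sum_{k\le n}b_k^*\otimes b_k+P_{[1,m_{n+1})}-\alpha_n\beta_n.$$

Thus $\|R_n\|\le D$. Since $\|\alpha_n\beta_nz\|\le C^2\|P_{\sigma_n}z\|\to0$, we have $R_ny\to y$ for every $y\in Y$. Each partial sum operator of $(e_j)$ has the form $R_{k-1}+T_kP_IL_k$, with $I$ an interval and $R_0=0$. So it has norm at most $D+D^2$. ∎

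**Lemma 4.2.** *If $w\in Z$ is supported by at most $N_k$ points of $[m_k,\infty)$, then $\|\sum_jw(j)e_j\|\le D\|w\|$.*

*Proof.* We have $\sum_jw(j)e_j=w+\sum_{l\ge k}(\gamma_l-\alpha_l)\beta_lw$. Now apply (3.4). ∎

**Theorem 4.3.** *Suppose that $X$ has a basis and that $Z$ has a quasi-greedy basis $(z_j)$ satisfying (1.2). Then $X\oplus Z$ has a quasi-greedy basis $(e_j)$ such that $\|\sum_{j\in A}e_j\|$ and $\|\sum_{j\in A}z_j\|$ are equivalent, uniformly over finite sets $A$.*

*Proof.* Let $(e_j)$ be as above. Fix a unit vector $y=x+z$ and $a>0$. Put $\xi_j=e_j^*(y)$ and $A=\{j:|\xi_j|\ge a\}$. Let $r\ge1$ be the least integer with $am_{r+1}>1$, so that $a(m_r-1)\le1$. Split $A$ into

$$A_0=A\cap[1,m_r),\qquad A_1=A\cap\sigma_r,\qquad A_2=A\cap[m_{r+1},\infty),\tag{4.5}$$

and put $y_i=\sum_{A_i}\xi_je_j$ and $w_i=\sum_{A_i}\xi_jz_j$.

The vector $y_0$ differs from $R_{r-1}y$ by at most $m_r-1$ terms, each of norm at most $aD$. Hence $\|y_0\|\le2D$.

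We have $w_1=\mathcal G_a(L_ry)$ and $y_1=T_rw_1$. Hence $\|w_1\|\le KD$ and $\|y_1\|\le KD^2$.

For the last range, observe that $L_ky-P_{\sigma_k}z=\alpha_k(\eta_k-\beta_k)y$. By (3.3),

$$|\xi_j-z(j)|\le\frac1{2m_{r+1}N_{r+1}}<\frac a2\qquad(j\ge m_{r+1}).\tag{4.6}$$

The tail $z'=P_{[m_{r+1},\infty)}z$ has norm at most one, and (4.6) gives

$$\{j:|z'(j)|\ge2a\}\subset A_2\subset\{j:|z'(j)|\ge a/2\}.$$

So $\|P_{A_2}z\|\le K$ by Lemma 2.1(ii), and $|A_2|\le\nu(a/2)\le N_{r+1}$. A second use of (4.6) yields $\|w_2\|\le K+1$. Lemma 4.2 now gives $\|y_2\|\le D(K+1)$. The three estimates show that $(e_j)$ is quasi-greedy.

Finally, let $A$ be any finite nonempty set, and put $t=\|\sum_Ae_j\|$ and $s=\|\sum_Az_j\|$. Apply the preceding argument with $y=t^{-1}\sum_Ae_j$ and $a=1/t$. Now $\|w_0\|\le a(m_r-1)\le1$, whence

$$s/t=\|w_0+w_1+w_2\|\le2+K+KD.$$

For the reverse estimate, split $A$ as in (4.5), with $r$ determined by $a=1/s$. Then $|A_0|\le s$ and $|A|\le\nu(1/s)\le N_{r+1}$. Each sum $\sum_{A_i}e_j$ has norm at most $Ds$. This follows from the triangle inequality for $i=0$, from $\|T_r\|\le D$ for $i=1$, and from Lemma 4.2 for $i=2$. Thus $t\le3Ds$. ∎

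**Theorem 4.4.** *Suppose that $X$ has a basis, that $Z$ has an almost greedy basis $(z_j)$, and that $Z\not\sim c_0$. Then $X\oplus Z$ has an almost greedy basis whose fundamental function is equivalent to that of $(z_j)$.*

*Proof.* By Lemma 2.2, Theorem 4.3 applies. The basis it provides is quasi-greedy and democratic. ∎

**Corollary 4.5.** *Let $Z$ be a complemented subspace of a space $X$ with a basis. Assume that $Z\sim Z\oplus Z$, or that $X/Z$ has a basis.*

(i) *If $Z\not\sim c_0$ and $Z$ has an almost greedy basis, then $X$ has an almost greedy basis.*

(ii) *If $Z$ has finite cotype and a quasi-greedy basis, then $X$ has a quasi-greedy basis.*

*Proof.* The two assumptions give $X\sim X\oplus Z$ and $X\sim(X/Z)\oplus Z$, respectively. Apply Theorem 4.4 for (i), and Theorem 4.3 with Lemma 2.2 for (ii). ∎

**Remark 4.6.** A symmetric or subsymmetric basis is almost greedy, and its span is isomorphic to its square. So (i) contains [6, Theorem 7.4], with finite cotype weakened to $Z\not\sim c_0$. We do not know whether Corollary 4.5 holds when both assumptions in its second sentence are dropped.

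## 5. Almost greedy bases in twisted Hilbert spaces

For $x\in\ell_2$ and $l\in\operatorname{supp}x$, let $r_x(l)$ be the position of $|x(l)|$ in the nonincreasing rearrangement, with ties broken by the order of the indices. Fix $\theta\in\{0,1/2\}$ and put

$$t_x(l)=\frac{|x(l)|\,r_x(l)^\theta}{\|x\|_2}\in(0,1],\qquad\Omega x=x\log t_x,$$

with $\Omega x=0$ off the support of $x$. For $\theta=0$ this is the Kalton–Peck map [13]. For $\theta=1/2$ we have added a multiple of Kalton's rank centralizer [12]; such combinations arise from interpolation of Lorentz spaces (cf. [5]). The centralizer property is known, and we include a short proof.

**Lemma 5.1.** *If $|x|\le|v|$ coordinatewise, then $\|x(\log t_x-\log t_v)\|_2\lesssim\|v\|_2$.*

*Proof.* Both $x\log(|v|/|x|)$ and $x\log(\|v\|_2/\|x\|_2)$ have norm at most $\|v\|_2$. It remains to estimate $x\log(r_x/r_v)$.

Let $\rho(l)$ and $R(l)$ be the smaller and the larger of $r_x(l)$ and $r_v(l)$. Then $|x(l)|\le v^*_{R(l)}$, and $\rho$ takes each value at most twice. So the sum of $x(l)^2$ over those $l$ with $2^k\le R(l)/\rho(l)<2^{k+1}$ is at most

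$$2\sum_i(v^*_{2^ki})^2\le2^{1-k}\|v\|_2^2.$$

Multiply by $(k+1)^2$ and sum over $k\ge0$. ∎

Taking $v=|x|+|x'|$, and then $v=x$, we obtain

$$\|\Omega(x+x')-\Omega x-\Omega x'\|_2\lesssim\|x\|_2+\|x'\|_2,\qquad\|\Omega(1_Hx)-1_H\Omega x\|_2\lesssim\|x\|_2$$

for all $H\subset\mathbb N$. As in [13], let $W_\theta$ be the space of pairs of sequences $(y,x)$ with finite quasi-norm $\|y-\Omega x\|_2+\|x\|_2$. It contains $\ell_2$, with quotient $\ell_2$. Such a space is isomorphic to a Banach space [11] and is superreflexive [8]. The space $W_0$ is the Kalton–Peck space $Z_2$.

The multipliers $(y,x)\mapsto(1_Hy,1_Hx)$ are uniformly bounded on $W_\theta$. Finitely supported pairs are dense. Indeed, subtracting $(\Omega x',x')$, where $x'$ is a small tail of $x$, makes the second component finitely supported and puts the first in $\ell_2$. Hence

$$(1_{\{1\}},0),\ (0,1_{\{1\}}),\ (1_{\{2\}},0),\ (0,1_{\{2\}}),\ \dots$$

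is a basis of $W_\theta$. Splitting into odd and even coordinates shows that $W_\theta\sim W_\theta\oplus W_\theta$.

**Proposition 5.2.** *This basis of $W_{1/2}$ is almost greedy.*

*Proof.* We have $\|\Omega1_B\|_2^2=\frac14\sum_{r\le|B|}\log^2(r/|B|)\le|B|/2$. So $\|(1_A,1_B)\|$ is equivalent to $|A|^{1/2}+|B|^{1/2}$, and the basis is democratic.

To estimate $\mathcal G_a(y,x)$ we may assume that $\|x\|_2=1$, the case $x=0$ being trivial. Put $w=y-\Omega x$ and

$$A=\{|y|\ge a\},\qquad B=\{|x|\ge a\},\qquad F=\{|x|<a\le2|\Omega x|\}.$$

Then

$$\mathcal G_a(y,x)=(1_By,1_Bx)+((1_{A\setminus B}-1_{B\setminus A})y,0).$$

On $B\setminus A$ we have $|y|\le|x|$, and on $A\setminus B$ we have $|y|\le2|w|+2|\Omega x|1_F$. So it suffices to bound $\|1_F\Omega x\|_2$.

Let $l\in F$, $t=t_x(l)$ and $r=r_x(l)$. Then $t<a\sqrt r\le2t\log(1/t)<1$. Since $t\log^2t\le1$, we get $|\Omega x(l)|^2\le t/r\le a/\sqrt r$. Hence

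$$\|1_F\Omega x\|_2^2\le a\sum_{r<a^{-2}}r^{-1/2}\le2.\qquad∎$$

**Lemma 5.3.** *Let $(f_n)$ be a semi-normalized block sequence in $\ell_2$. After passing to a subsequence, there are sets $H_n\subset\operatorname{supp}f_n$ such that the numbers $\lambda_n=\|1_{H_n}f_n\|_2$ are bounded below and the vectors $w_n=1_{H_n}f_n/\lambda_n$ have the following property. For every $L$ there is $N$ such that there are sets $A$ of size $N$, with $\min A$ arbitrarily large, and unit vectors $(a_n)\in\ell_2(A)$, for which*

$$v=\sum_{n\in A}a_nw_n\quad\text{and}\quad d=\Omega v-\sum_{n\in A}a_n\Omega w_n\quad\text{satisfy}\quad\langle d,v\rangle\le-L.\tag{5.7}$$

*Proof.* If $\theta=0$, take $H_n=\operatorname{supp}f_n$ and $a_n=N^{-1/2}$. Then $d=-\frac12(\log N)v$.

Let $\theta=1/2$, and suppose first that $\|f_n\|_\infty$ is bounded below along a subsequence. Take singletons for the $H_n$, so that $\Omega w_n=0$. Use the coefficients $(ih_N)^{-1/2}$, $1\le i\le N$, where $h_N=\sum_{i\le N}1/i$. Then $d=-\frac12(\log h_N)v$.

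If instead $\|f_n\|_\infty\to0$, take $H_n=\operatorname{supp}f_n$ and $a_n=N^{-1/2}$. Choose the elements $n_1<\dots<n_N$ of $A$ inductively, and put $s_i=\sum_{k<i}|H_{n_k}|$. We require that $\|w_{n_i}\|_\infty$ be smaller than the modulus of each nonzero coordinate of the earlier vectors, and that

$$s_i\log(1+s_i)\|w_{n_i}\|_\infty^2\le1.$$

On the support of $w=w_{n_i}$ we then have $r_v=s_i+r_w$. Separating the ranks $r_w\le s_i$ from the others gives

$$\sum_lw(l)^2\log(1+s_i/r_w(l))\le1+\log2.$$

Hence $\langle d,v\rangle\le1-\frac12\log N$. ∎

**Proposition 5.4.** *Let $(u_n)\subset W_\theta$ and $(u_n^*)\subset W_\theta^*$ be weakly null, with $u_n^*(u_n)\to1$. Put $\Pi_A=\sum_{n\in A}u_n^*\otimes u_n$. Then*

$$\sup_N\ \limsup_{|A|=N,\ \min A\to\infty}\|\Pi_A\|=\infty.$$

*Proof.* Suppose that the supremum is finite. This persists under passage to subsequences and under norm-null perturbations. By reflexivity and a gliding hump argument, we may therefore assume that $u_n=(y_n,x_n)$ and $u_n^*$ are supported by finite sets $F_1<F_2<\cdots$, and that $u_n^*(u_n)=1$. Define $f_n\in\ell_2$ by $u_n^*(y,0)=\langle f_n,y\rangle$. Note that

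$$u_n=(y_n-\Omega x_n,0)+(\Omega x_n,x_n),\tag{5.8}$$

where the last term has quasi-norm $\|x_n\|_2$. Below, $\min A$ is taken large after $N$ has been fixed, and implicit constants do not depend on $L$ or $N$.

*Case 1: a subsequence of $(f_n)$ is semi-normalized.* Pass to it. We may also assume that $\|x_n\|_2$ is either bounded below or tends to zero. In both cases $\|c\|_2\lesssim\|\sum_Ac_nu_n\|$ for all scalars $(c_n)$. In the first case this is seen from the second components, and in the other from (5.8).

Apply Lemma 5.3 to $(f_n)$. The pair $(\Omega v,v)$ has quasi-norm one, and

$$c_n:=u_n^*(\Omega v,v)=a_nu_n^*(\Omega w_n,w_n)+\lambda_n\langle w_n,d\rangle\qquad(n\in A).$$

We have $\|c\|_2\lesssim\|\Pi_A\|\lesssim1$, and the first terms on the right are also bounded in $\ell_2(A)$. But (5.7) gives $\sum_A\langle w_n,d\rangle^2\ge L^2$. This is impossible for large $L$.

*Case 2: $\|f_n\|_2\to0$.* By (5.8) and $u_n^*(u_n)=1$, the sequence $(x_n)$ is eventually semi-normalized. Apply Lemma 5.3 to it, and put

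$$u=\sum_A(a_n/\lambda_n)u_n,\qquad x=\sum_A(a_n/\lambda_n)x_n.$$

Then $(\Omega x,x)-u=(d',0)$, where $\|d'\|_2$ is bounded in terms of $N$. Hence $\Pi_A(\Omega x,x)-u=\sum_A\langle f_n,d'\rangle u_n$ is small when $\min A$ is large. Since $\|x\|_2\lesssim1$, it follows that $\|u\|\lesssim1$.

Multiplying $u$ by the indicator of $\bigcup_AH_n$ gives the pair $(\Omega v-d+d'',v)$, where

$$d''=\sum_A(a_n/\lambda_n)\big(1_{H_n}y_n-\Omega(1_{H_n}x_n)\big).$$

The vectors in parentheses are disjointly supported and bounded in $\ell_2$, so $\|d''\|_2\lesssim1$. Thus $L\le\|d\|_2\lesssim1$, again a contradiction. ∎

**Corollary 5.5.** *The space $X\oplus W_{1/2}$ has an almost greedy basis for every $X$ with a basis. In particular, the superreflexive spaces $W_{1/2}$ and $Z_2\oplus W_{1/2}$ have almost greedy bases. Neither has an infinite-dimensional complemented subspace with an unconditional basis.*

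*Proof.* The existence assertions follow from Proposition 5.2 and Theorem 4.4. Suppose that a complemented subspace of $W_0\oplus W_{1/2}$ has an unconditional basis. By reflexivity, we get weakly null biorthogonal sequences $(u_n)$ and $(u_n^*)$ with $\sup_A\|\Pi_A\|<\infty$. In one of the two summands, the pairings of their components have a nonzero limit along a subsequence. Compressing $\Pi_A$ to that summand and rescaling contradicts Proposition 5.4. ∎

**Remark 5.6.** By the same argument, no basis of either space has uniformly bounded projections $P_A$ over the sets with $|A|<\min A$. This is the linear property through which quasi-greediness is obtained in [1, Propositions 2.9 and 2.13].

## 6. A nonexistence result

Theorem 4.3 cannot be improved to give an almost greedy basis under the same hypotheses, as we now show.

Choose nondecreasing functions $\varphi_1,\varphi_2$ on $\mathbb N$ such that:

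- $\varphi_i(N)/N$ is nonincreasing and $N^{1/3}\le\varphi_i(N)\le N^{2/3}$;
- both $\varphi_1/\varphi_2$ and $\varphi_2/\varphi_1$ are unbounded;
- $\varphi_1(N)=\varphi_2(N)=\sqrt N$ on integer intervals $[s_n,t_n]$, where $s_n\to\infty$ and $t_n/s_n\to\infty$.

For instance, let $\varphi_1(N)=\sqrt N$ and $\varphi_2(N)=e^{g(\log N)}$. Here $g(0)=0$, $g$ is piecewise linear with slopes in $[1/3,2/3]$, and $g(u)-u/2$ is unbounded in both directions and vanishes on arbitrarily long intervals.

Define seminorms on finitely supported sequences by

$$p_{i,N}(x)=\frac{\varphi_i(N)}N\sum_{r\le N}x_r^*,\qquad q_n(x)=\sum_{r\le t_n}\frac{x_r^*}{\sqrt{\max(r,s_n)}}.$$

Let $V$ be the completion of the finitely supported pairs under the norm

$$\|(x,y)\|=\sup_{N,n}\max\big(p_{1,N}(x),\,p_{2,N}(y),\,q_n(x-y)\big).$$

Measuring differences of paired coordinates in a second norm is a known way of producing conditional quasi-greedy bases (cf. [9]).

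Restricting both components to the same set is contractive. So the vectors $f_l=(1_{\{l\}},0)$ and $g_l=(0,1_{\{l\}})$, taken alternately, form a basis of $V$. As before, $V\sim V\oplus V$.

**Theorem 6.1.** *This basis of $V$ is quasi-greedy and satisfies (1.2), but $V$ has no almost greedy basis.*

*Proof.* The monotonicity assumptions give

$$\sup_Np_{i,N}(1_A)=\varphi_i(|A|),\qquad q_n(1_A)\le2\varphi_i(|A|)\qquad(i=1,2).\tag{6.9}$$

This implies (1.2). Since $\varphi_i(N)=o(N)$, it also shows that $(f_l)$ and $(g_l)$ are weakly null. Write $\mathcal G_a(x,y)=(x^a,y^a)$. Coordinatewise,

$$|x^a-y^a|\le2|x-y|+2a\big(1_{\{|x|\ge a\}}+1_{\{|y|\ge a\}}\big).$$

By (6.9), $\|\mathcal G_a(x,y)\|\le10\|(x,y)\|$.

Suppose that $(e_j)$ is an almost greedy basis of $V$, with fundamental function $\omega$. Let $K$ be its constant from Lemma 2.1. Write $|u|_e=\sup_j|e_j^*(u)|$, and keep $\|\cdot\|_\infty$ and $\mathcal G_a$ for the original basis. The weakly null sequence $(f_l)$ has no subsequence with bounded partial sums, so $V\not\sim c_0$. Thus $(e_j)$ satisfies (1.2). We need two observations.

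(a) *Let $(u_n)$ be weakly null. If $\inf|u_n|_e>0$, then a subsequence satisfies $\omega(N)\lesssim\|u_1+\dots+u_N\|$. If the sup norms of the $i$th components of the $u_n$ are bounded below, the same holds with $\varphi_i$ in place of $\omega$.*

Indeed, a gliding hump argument ensures that $u_1+\dots+u_N$ has $N$ coefficients of the relevant kind bounded below, independently of $N$. Now use Lemma 2.1(i) and democracy, or $p_{i,N}$.

(b) *Given $R,c>0$, there is $\delta>0$ such that $\|u\|\le R$ and $|u|_e\ge c$ imply $\|u\|_\infty\ge\delta$.*

Otherwise there is a bounded sequence with $|u_n|_e\ge c$ and $\|u_n\|_\infty\to0$. List the seminorms defining $V$ as $(\pi_k)$. Each $\pi_k$ is dominated by a multiple of $\|\cdot\|_\infty$. Also $\pi_k(u)\to0$ for finitely supported $u$, and hence for all $u\in V$. So we can pass to a subsequence and find disjoint intervals $I_n$ with $\pi_k(u_n)\le2^{-n}$ for $k\notin I_n$. The finite sums of distinct $u_n$ are then uniformly bounded. In particular $(u_n)$ is weakly null, and (a) is contradicted.

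We claim that $|f_l|_e$ and $|g_l|_e$ do not both tend to zero. If they did, then

$$\sup_l\big(|e_j^*(f_l)|+|e_j^*(g_l)|\big)\to0\qquad(j\to\infty).$$

For fixed $\delta$, the vectors $\mathcal G_\delta e_j$ are bounded and have supports of bounded size. So $e_j^*(e_j-\mathcal G_\delta e_j)\to1$. This contradicts (b) for small $\delta$.

The two components play symmetric roles, so we may assume that $|f_l|_e\ge c>0$ for all $l$ in an infinite set $M$. By (a), $\omega\lesssim\varphi_1$. In particular, $(e_j)$ is weakly null. Since $\varphi_2\not\lesssim\varphi_1$, (a) shows that the second components of the $e_j$ tend to zero uniformly. By (b) their first components do not, so $\varphi_1\lesssim\omega$. Since $\varphi_1\not\lesssim\varphi_2$, one more use of (a) gives $|g_l|_e\to0$.

Fix $n$. Put $a_r=\max(r,s_n)^{-1/2}$ for $r\le t_n$, and $\tau=ca_{t_n}$. Direct computation gives $p_{i,N}(a)\le2$ for all $i,N$, and $q_n(a)\ge\log(t_n/s_n)$. For $l\in M$ let

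$$\Lambda_{r,l}=\{j:a_r|e_j^*(f_l)|\ge\tau\},\qquad u_{r,l}=\sum_{j\in\Lambda_{r,l}}e_j^*(f_l)e_j.$$

Then $\|u_{r,l}\|\le2K$ and $|u_{r,l}|_e\ge c$. By (b), $\|u_{r,l}\|_\infty\ge\delta$, where $\delta>0$ does not depend on $n$.

As $l\to\infty$ in $M$, the sizes $|\Lambda_{r,l}|$ stay bounded and $\min\Lambda_{r,l}\to\infty$. So $u_{r,l}\to0$ weakly, and its second component tends to zero uniformly. Given $\varepsilon>0$, we can therefore choose $l_1<\dots<l_{t_n}$ in $M$ inductively so that:

- $|g_{l_r}|_e\le\varepsilon$ for all $r$;
- for each $j$ there is at most one $r$ with $|e_j^*(f_{l_r})|>\varepsilon$;
- the difference of the two components of $u=\sum_ra_ru_{r,l_r}$ has $t_n$ distinct coordinates whose moduli are at least $\delta a_1/4,\dots,\delta a_{t_n}/4$.

The last condition gives $\|u\|\ge(\delta/4)\log(t_n/s_n)$.

On the other hand, $v=\sum_ra_r(f_{l_r}+g_{l_r})$ has norm at most $2$. Each $e_j^*(v)$ is within $2t_n\varepsilon$ of $a_re_j^*(f_{l_r})$, where $r$ is the exceptional index for $j$, and within $2t_n\varepsilon$ of zero if there is no such index. So, for small $\varepsilon$, the set $\Lambda=\bigcup_r\Lambda_{r,l_r}$ satisfies

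$$\{j:|e_j^*(v)|\ge2\tau\}\subset\Lambda\subset\{j:|e_j^*(v)|\ge\tau/2\},\qquad\Big\|u-\sum_{j\in\Lambda}e_j^*(v)e_j\Big\|\le1.$$

Lemma 2.1(ii) yields $\|u\|\le2K+1$, a contradiction for large $n$. ∎

**Remark 6.2.** The argument for (b) shows that $V$ contains $c_0$. We do not know whether every space of finite cotype with a quasi-greedy basis has an almost greedy basis.
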